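\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathcal{X}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\set}[1]{\{#1\}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Typical Neighborliness of Marginal Polytopes of High Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
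The size up to which almost all vertex sets of a marginal polytope span a face is determined asymptotically for a class of hierarchical models on $n$ variables with bounded state spaces. The dimension is assumed to be a proportion $\delta\in(0,1)$ of the number of vertices, and the influence of each variable on the simplicial complex to tend to zero. The smallest non-face and the largest face must be within $O(\sqrt n)$ of a critical cardinality. The threshold is then the Donoho--Tanner threshold of Gaussian polytopes. For binary variables with all interactions up to order $n/2$ it is asymptotic to $0.279\ldots\cdot 2^n$, while the neighborliness is about $2^{n/2}$. For uniform complexes of smaller order, proportional to $n$, the exponential growth rate of the corresponding threshold for simplex faces is found.
\end{abstract}

\maketitle

\section{Introduction}

Whether a distribution can be reconstructed from its marginals, and whether a contingency table has a maximum likelihood estimate, are both questions about the faces of a marginal polytope. We first recall its definition, in the notation of \cite{kahle}.

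Let $N=\set{1,\dots,n}$ and $\X=\prod_{i\in N}\X_i$. Throughout, $2\le\abs{\X_i}\le q$ for a fixed $q$. A simplicial complex $\Delta$ on $N$ gives a $0/1$ matrix $A_\Delta$, which sends $u\in\mathbb R^{\X}$ to its marginals on the facets of $\Delta$. The row space $V$ of $A_\Delta$ is spanned by the functions that depend only on the variables in one face. It contains the constants, and $V^\perp=\ker A_\Delta$.

\begin{definition}[Marginal Polytope]
The \emph{marginal polytope} $Q_\Delta$ is the convex hull of the columns $A_x$, $x\in\X$, of $A_\Delta$. A set $S\subseteq\X$ \emph{spans a simplex face} if the columns indexed by $S$ are affinely independent and are exactly the columns lying on some face of $Q_\Delta$.
\end{definition}

Let $g$ be the least cardinality of a non-face of $\Delta$. Our starting point is the following result of Kahle. Its binary case is related to the bound of Frankl and Pach for null designs \cite{franklpach}.

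\begin{theorem}[\cite{kahle}]\label{thm:kahle}
A non-zero vector in $\ker A_\Delta$ has at least $2^{g-1}$ negative entries. Hence every set of fewer than $2^{g-1}$ configurations spans a simplex face.
\end{theorem}

This bound is attained, but by very special sets. We ask how far it can be raised if a vanishing proportion of the sets is discarded. Two parameters of the complex will be needed. Let $\mathbf B\subseteq N$ contain each $i$ independently with probability $1-1/\abs{\X_i}$, and put $\bar k=\E\abs{\mathbf B}$. For binary variables, $\bar k=n/2$.

\begin{definition}
The \emph{density} and the \emph{maximal influence} of $\Delta$ are
\[
\delta(\Delta)=\PP(\mathbf B\in\Delta),\qquad
\iota(\Delta)=\max_{i\in N}\PP(\mathbf B\setminus\set i\in\Delta,\ \mathbf B\cup\set i\notin\Delta).
\]
\end{definition}

We will see that $\delta(\Delta)\abs\X=\rank A_\Delta=\dim Q_\Delta+1$.

\begin{example}[Uniform complexes]\label{ex:uniform}
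Let $\Delta_k=\set{B\subseteq N:\abs B\le k}$. By the Berry--Esseen theorem, $\iota(\Delta_k)=O(n^{-1/2})$, and $\delta(\Delta_k)$ stays away from $0$ and $1$ exactly when $k=\bar k+O(\sqrt n)$. For binary variables and $k=(n+s\sqrt n)/2+o(\sqrt n)$ the density tends to $\Phi(s)$, where $\Phi$ is the standard normal distribution function.
\end{example}

\begin{definition}[Threshold function]\label{def:threshold}
Let $G$ be standard normal. For $p\in(0,1)$ define $v>0$ and $\delta_*(p)$ by
\[
pv=(1-p)\,\E(G-v)_+,\qquad \delta_*(p)=1-(1-p)\Phi(v).
\]
As $p$ increases, $v$ decreases continuously from $\infty$ to $0$. So $\delta_*$ extends to an increasing homeomorphism of $[0,1]$. Its inverse is denoted $p_*$.
\end{definition}

Note that $\delta_*(p)>p$ on $(0,1)$ and $p_*(1/2)=0.279\ldots$. Our main result, Theorem \ref{thm:main}, concerns complexes with $\delta(\Delta)\to\delta\in(0,1)$ and $\iota(\Delta)\to0$ whose smallest non-face and largest face both have $\bar k+O(\sqrt n)$ elements. A random set containing a proportion of $\X$ below $p_*(\delta)$ then spans a simplex face, and above $p_*(\delta)$ it lies in no proper face. Corollary \ref{cor:g} and Theorem \ref{thm:low} give lower bounds for arbitrary complexes which, like Theorem \ref{thm:kahle}, depend on $\Delta$ only through $g$.

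All limits are taken along a sequence of models with $n\to\infty$. The phrases ``with high probability'' and ``almost all'' refer to this limit. Positive constants $C,c$ may change from line to line and never depend on $n$. In the next section we prove the statement about kernel vectors that underlies the main result.

\section{A support bound for random sets}

\begin{theorem}\label{thm:support}
Suppose $\delta(\Delta)\to\delta\in(0,1)$ and $\iota(\Delta)\to0$. Let $S$ contain each $x\in\X$ independently with a fixed probability $p\in(0,1)$.
\begin{enumerate}
\item If $g\ge\bar k-O(\sqrt n)$ and $p<p_*(\delta)$, then with high probability every non-zero vector in $\ker A_\Delta$ has a negative entry outside $S$.
\item If all faces of $\Delta$ have at most $\bar k+O(\sqrt n)$ elements and $p>p_*(\delta)$, then with high probability some vector in $\ker A_\Delta$ is strictly positive outside $S$.
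\end{enumerate}
\end{theorem}

\begin{remark}
The function $p_*(\delta)/\delta$ is the weak neighborliness threshold of a randomly projected simplex, due to Vershik and Sporyshev \cite{vs} and to Donoho and Tanner \cite{dt}. Thresholds of this kind are universal for many matrices with independent entries \cite{blm}, and were observed numerically for several deterministic matrices in \cite{monajemi}. For basis pursuit, the Gaussian threshold has recently been obtained for specially selected rows of character tables \cite{projection}. In our setting the rows are prescribed by the model.
\end{remark}

\begin{remark}[Symmetric complexes]
As $\Delta$ is closed under taking subsets, the influence of $i$ is comparable to the absolute covariance of the events $\mathbf B\in\Delta$ and $i\in\mathbf B$. By Bessel's inequality the squared influences have a bounded sum. So $\iota(\Delta)\to0$ is automatic for models with a transitive symmetry group on $N$.
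\end{remark}

\begin{remark}[Incoherence does not suffice]
The projection onto $V$ has off-diagonal entries of size at most $\iota(\Delta)$. For the binary complex $\Delta_{\lfloor n/2\rfloor}$ the largest ones are of order $n^{-1/2}$, that is, $(\log\abs\X)^{-1/2}$. Part (1) does not follow from such a bound, or even from a much smaller one. Take binary variables, split $N$ into $2^g$ blocks of size $g$, and let $\Delta$ consist of the sets containing no block. These are the tribes of \cite{tribes}. Then $\delta(\Delta)\to1/e$ and $\iota(\Delta)=O(\log n/n)$. The parity function of the first block, restricted to any fixed values of the other variables, lies in the kernel. This gives $2^{n-g}$ disjoint negative supports of size $2^{g-1}=o(n)$. For every $p>0$, one of them lies in $S$ with high probability.
\end{remark}

Both parts of Theorem \ref{thm:support} will follow by finding vectors of $V$ or $V^\perp$ close to certain random boxes. After a preparation on characters, this is done in two steps. We first obtain a small mean square error. We then show that the error can be made small in every coordinate.

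\subsection{Characters}

Identify each $\X_i$ with a cyclic group. For a character $\chi$ of $\X$, let $B(\chi)$ be the set of coordinates on which it is non-trivial. The characters with $B(\chi)\in\Delta$ are a basis of $V\otimes\mathbb C$. If $\chi$ is uniformly random, then $B(\chi)$ is distributed as $\mathbf B$. For $\phi:2^N\to\mathbb R$ put
\[
T_\phi(x,y)=\E\,\phi(B(\chi))\chi(x-y).
\]
This matrix is real, symmetric and translation invariant, and has eigenvalue $\phi(B(\chi))$ on $\chi$. In particular, $P=T_{1_\Delta}$ is the orthogonal projection onto $V$, and its diagonal entries equal $\delta(\Delta)$.

Let $\partial_i\phi=\phi-\E_i\phi$, where $\E_i$ averages over the membership of $i$, and let $\partial_I=\prod_{i\in I}\partial_i$. Since $\chi(x-y)$ has mean zero in the $i$th component of $\chi$ when $x_i\ne y_i$, and does not depend on it otherwise,
\begin{equation}\label{eq:partial}
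T_{\partial_i\phi}(x,y)=1[x_i\ne y_i]\,T_\phi(x,y).
\end{equation}
Hence $\abs{T_\phi(x,y)}\le\E\abs{\partial_I\phi}$ whenever $x$ and $y$ differ on all of $I$. In particular, $\abs{P(x,y)}\le\iota(\Delta)$ for $x\ne y$.

The assumptions on the cardinalities of faces and non-faces are used only in the next lemma.

\begin{lemma}\label{lem:M}
If $g\ge\bar k-O(\sqrt n)$, then for large $n$ there is a matrix $M$ with
\begin{equation}\label{eq:M}
\norm M\le C,\qquad \max_{x,y}\abs{M(x,y)}\le n^{-12},
\end{equation}
which fixes every vector of $V^\perp$. If all faces have at most $\bar k+O(\sqrt n)$ elements, there is such a matrix fixing every vector of $V$.
\end{lemma}

\begin{proof}
Write $Z=(\abs{\mathbf B}-\bar k)/\sqrt n=\sum_jZ_j$, with independent centered summands satisfying $\abs{Z_j}\le n^{-1/2}$. Let $C_0$ be the constant in the hypothesis. Choose a non-zero smooth $\theta\ge0$ supported in $[-C_0-3,-C_0-2]$ in the first case, and in $[C_0+2,C_0+3]$ in the second. The variance of $Z$ lies in $[c,1/4]$, so $\E\theta(Z)\ge c$ by the central limit theorem. Put
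\[
\phi=\sum_{\abs I\le24}(-1)^{\abs I}\partial_I\theta(Z),\qquad M=\mathrm{Id}-T_\phi/\E\theta(Z).
\]
On the support of $\phi$, the value of $Z$ is within $24/\sqrt n$ of $\supp\theta$. So $\phi$ is supported on faces in the first case and on non-faces in the second. Thus $M$ fixes the required subspace.

To bound $\norm M$ we bound $\phi$. For real $\omega$,
\[
\partial_Ie^{\mathrm i\omega Z}=e^{\mathrm i\omega Z}\prod_{j\in I}u_j,\qquad
u_j=1-e^{-\mathrm i\omega Z_j}\E e^{\mathrm i\omega Z_j}=\mathrm i\omega Z_j+O(\omega^2/n),
\]
and $\abs{u_j}\le2\abs\omega/\sqrt n$. For bounded $Z$, each power sum of the $u_j$ is therefore bounded by a polynomial in $\abs\omega$ that does not depend on $n$. By Newton's identities the same holds for their elementary symmetric functions of degree at most $24$. Integration against the Fourier transform of $\theta$ gives $\abs\phi\le C$.

Finally, let $x,y$ have Hamming distance $d$. By \eqref{eq:partial},
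\[
T_\phi(x,y)=T_{\theta(Z)}(x,y)\sum_{j=0}^{24}(-1)^j\binom dj .
\]
This equals $\E\theta(Z)$ for $d=0$ and vanishes for $1\le d\le24$. For $I$ of bounded size, the mean value theorem gives $\abs{\partial_I\theta(Z)}\le Cn^{-\abs I/2}$. Use this with $\abs I=25$ if $25\le d<73$, and with $\abs I=73$ if $d\ge73$. In both cases $T_\phi(x,y)=O(n^{-25/2})$.
\end{proof}

\subsection{Approximation in the mean}

Let $\LL$ be $V$ or $V^\perp$, and let $\Pi$ and $\Pi^\perp$ be the projections onto $\LL$ and $\LL^\perp$. The diagonal entry $\beta_n$ of $\Pi$ tends to $\beta=\delta$ or $\beta=1-\delta$, respectively. Let $\gamma$ and $\gamma_x$, $x\in\X$, be independent standard Gaussian vectors of a fixed dimension, independent of $G$. A prime on a function denotes the derivative in its first argument.

\begin{definition}
Let $F(u,\gamma)$ be a smooth function, not depending on $n$, which is bounded together with its first and second derivatives. It is \emph{admissible} for $\LL$ if, evaluated at $(G,\gamma)$, it satisfies
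\begin{equation}\label{eq:admissible}
(\E F')^2>(1-\beta)\max\set{\Var F,\ \E (F')^2},
\end{equation}
and if also $\E F=0$ in the case $\LL=V^\perp$. Its \emph{box} is the random set
\[
K_F=\prod_{x\in\X}\Bigl[\inf_uF(u,\gamma_x),\ \sup_uF(u,\gamma_x)\Bigr].
\]
\end{definition}

We will construct a point of $K_F$ near $\LL$ by the iteration known as orthogonal or vector approximate message passing \cite{maping,vamp}. It has been analyzed for randomly signed matrices with polynomially small entries in \cite{dls}. Here there are no random signs, and the entries may tend to zero arbitrarily slowly. We therefore give a direct proof, combining Gaussian interpolation with Stein's method as in \cite{chatterjee}.

Put
\[
R=\frac{\Pi-\beta_n\mathrm{Id}}{\sqrt{\beta_n(1-\beta_n)}},\qquad \kappa_n=\sqrt{\frac{1-\beta_n}{\beta_n}},\qquad\kappa=\lim\kappa_n.
\]
The entries of $R$ tend to zero uniformly. It acts as $\kappa_n$ on $\LL$ and as $-1/\kappa_n$ on $\LL^\perp$, so that
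\begin{equation}\label{eq:square}
R^2=\mathrm{Id}+(\kappa_n-1/\kappa_n)R.
\end{equation}

The random objects in the next two proofs are smooth functions of a standard Gaussian family $\Gamma$, consisting of a bounded number of fields indexed by $\X$. We use the Poincar\'e inequality $\E(f-\E f)^4\le C\,\E\norm{\nabla f}_2^4$ and the covariance identity
\begin{equation}\label{eq:cov}
\Cov(f,h)=\int_0^1\E\langle\nabla f(\Gamma^s),\nabla h(\Gamma)\rangle\,ds,\qquad
\Gamma^s=s\Gamma+\sqrt{1-s^2}\,\tilde\Gamma,
\end{equation}
where $\tilde\Gamma$ is an independent copy of $\Gamma$.

A random vector or matrix is \emph{stationary} if its dependence on $\Gamma$ commutes with the translations of $\X$. A stationary diagonal matrix $D$ is \emph{regular} if its entries are bounded by $C$ and the Jacobian of its diagonal has operator norm at most $C$. It is \emph{centered} if $\E D(0,0)\to0$. A \emph{word} is a product $RD_1R\cdots D_jR$ of fixed length $j\ge0$ with centered regular $D_i$. Finally, a stationary matrix $W$ with $\norm W\le C$ is \emph{flat} if $\E\sum_yW(0,y)^4\to0$. Flatness is preserved by sums and by multiplication with regular diagonal matrices.

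\begin{lemma}\label{lem:flat}
Every word is flat. If $W,\tilde W$ are words and $D$ is regular, then $WD\tilde W$ is a deterministic multiple of the identity plus a flat matrix.
\end{lemma}

\begin{proof}
The matrix $R$ is flat, and we use induction on the length. For each $i$ write the word as $W=L_iD_iW_i$, with shorter words $L_i,W_i$. If $J_i$ is the Jacobian of the diagonal of $D_i$, then
\begin{equation}\label{eq:gradient}
\nabla W(x,y)=\sum_i\sum_uL_i(x,u)W_i(u,y)J_i(u,\cdot).
\end{equation}
Thus $\norm{\nabla W(0,y)}_2^2\le C\sum_{i,u}L_i(0,u)^2W_i(u,y)^2$. The matrix $(W_i(u,y)^2)$ has bounded row and column sums, and hence bounded norm. The Poincar\'e inequality gives
\[
\sum_y\E\bigl(W(0,y)-\E W(0,y)\bigr)^4\le C\sum_i\E\sum_uL_i(0,u)^4\to0.
\]
Since $\sum_y(\E W(0,y))^2\le C$, it remains to show that $\max_y\abs{\E W(0,y)}\to0$.

We have $\E W=R\,(\E D_1)(\E W_1)+R\,\Sigma$, where $\Sigma(z,y)=\Cov(D_1(z,z),W_1(z,y))$. The first term has norm $o(1)$. For $i\ge2$ write $W_1=\tilde L_iD_iW_i$, and put $H_i=J_1(\Gamma^s)J_i(\Gamma)^{\mathsf T}$. By \eqref{eq:cov} and \eqref{eq:gradient},
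\[
R\,\Sigma=\sum_{i\ge2}\int_0^1\E\bigl[R\,(H_i\circ\tilde L_i)\,W_i\bigr]\,ds,
\]
where $\circ$ is the entrywise product. For a stationary matrix $Y$ let
\[
[Y]^2=\E\sum_yY(0,y)^2=\E\norm Y_{\mathrm{HS}}^2/\abs\X.
\]
The number $[Y]$ bounds every entry of $\E Y$. It grows at most by a constant factor when $Y$ is multiplied by stationary matrices of bounded norm. Since $\norm{H_i}\le C$, the Cauchy--Schwarz inequality gives
\[
[H_i\circ\tilde L_i]^4\le C\,\E\sum_u\tilde L_i(0,u)^4\to0,
\]
uniformly in $s$. This proves the first assertion.

For the second, again use induction on the length. As $W(D-\E D)\tilde W$ is a word, we need only consider $W\tilde W$. Apply \eqref{eq:square} to the two factors $R$ in the middle. The term containing $R$ is a multiple of a word. The term containing $\mathrm{Id}$ is the identity, or a word multiplied by a regular diagonal matrix, or a shorter product of the type under consideration.
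\end{proof}

\begin{lemma}\label{lem:mean}
If $F$ is admissible for $\LL$, then the Euclidean distance between $K_F$ and $\LL$ satisfies $\E\dist(K_F,\LL)^2=o(\abs\X)$.
\end{lemma}

\begin{proof}
Put $b=\E F'$ and $f(u,\gamma)=\kappa(F(u,\gamma)-\E F-bu)/b$. Gaussian integration by parts and \eqref{eq:admissible} give, at $(G,\gamma)$,
\[
\E f=\E f'=0,\qquad\E f^2<1,\qquad\E(f')^2<1.
\]
We add noise to adjust the variance. Let $\lambda^2=\beta(1-\E f^2)$ and $\tau^2=1-\lambda^2$, let $\zeta$ be a further standard normal variable, and set
\[
r(y,\gamma,\zeta)=f(y+\lambda\zeta,\gamma)+\lambda\kappa\zeta.
\]
At $(\tau G,\gamma,\zeta)$ we have $\E r=\E r'=0$ and $\E r^2=\E f^2+\lambda^2\kappa^2=\tau^2$. Moreover, $\alpha:=\E(r')^2<1$.

Take independent copies $\zeta_x$ of $\zeta$ and $Y^0_x$ of $\tau G$, and define
\[
r^t_x=r(Y^t_x,\gamma_x,\zeta_x)-\E\,r(Y^t_x,\gamma_x,\zeta_x),\qquad Y^{t+1}=Rr^t.
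\]
For fixed $t$, the vector $Y^t$ is stationary, has mean zero and has a bounded Jacobian. So all moments of $Y^t_0$ are bounded. It suffices to argue along a subsequence on which the joint laws of these variables with $(\gamma_0,\zeta_0)$ converge. We claim that the limit of $(Y^0_0,\dots,Y^t_0)$ is Gaussian, has variances $\tau^2$, and is independent of $(\gamma_0,\zeta_0)$.

Assume this for some $t\ge0$. Then the regular diagonal matrices with entries $r'(Y^j_x,\gamma_x,\zeta_x)$, $j\le t$, are centered. By the chain rule, the Jacobians of $Y^1,\dots,Y^{t+1}$ with respect to each Gaussian field are finite sums of matrices $WD$, with $W$ a word and $D$ regular. Let $U=(Y^0_0,\dots,Y^{t+1}_0,\gamma_0,\zeta_0)$. For a smooth test function $h$, \eqref{eq:cov} gives
\[
\E\,U_ih(U)=\sum_j\int_0^1\E\Bigl[\langle\nabla U_i(\Gamma^s),\nabla U_j(\Gamma)\rangle\frac{\partial h}{\partial u_j}(U)\Bigr]ds.
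\]
The inner products are bounded. For fixed $s$ their variances tend to zero, by Lemma \ref{lem:flat} for the family $(\Gamma,\tilde\Gamma)$. Indeed, if both variables are among $Y^1_0,\dots,Y_0^{t+1}$, the inner product is a sum of entries $(WD\tilde W)(0,0)$. If exactly one is, it is a sum of entries $(WD)(0,0)$, which tend to zero in $L^2$. If neither is, it is constant. Hence
\[
\E\,U_ih(U)=\sum_j\Cov(U_i,U_j)\,\E\frac{\partial h}{\partial u_j}(U)+o(1).
\]
By Stein's characterization the limit of $U$ is Gaussian. The second case above shows that the limit of $Y_0^{t+1}$ is uncorrelated with $(\gamma_0,\zeta_0)$. For $i,j\le t$, stationarity and \eqref{eq:square} give
\begin{equation}\label{eq:evolution}
\E\,Y^{i+1}_0Y^{j+1}_0=\E\,r^i_0r^j_0+(\kappa_n-1/\kappa_n)\,\E\,r^i_0Y^{j+1}_0=\E\,r^i_0r^j_0+o(1).
\end{equation}
The last step is integration by parts in the Gaussian limit, using $\E r'=0$. Taking $i=j=t$ gives the variance $\tau^2$ and proves the claim.

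If $Y,\tilde Y$ are centered and jointly Gaussian with equal variance, then
\[
\E(h(Y)-h(\tilde Y))^2\le\E h'(Y)^2\;\E(Y-\tilde Y)^2.
\]
This follows from the Hermite expansion of $h$, since $1-\varrho^j\le j(1-\varrho)$ for $\abs\varrho\le1$. Apply it conditionally on $(\gamma_0,\zeta_0)$. By \eqref{eq:evolution}, the limits $d_t=\lim_n\E(Y_0^{t+1}-Y_0^t)^2$ satisfy $d_t\le\alpha d_{t-1}$, so $d_t\to0$.

Let $z\in K_F$ have entries $z_x=F(Y^t_x+\lambda\zeta_x,\gamma_x)$. Up to an error of mean square $o(1)$ in each coordinate, $(z-\E F)/b=Y^t+r^t/\kappa_n$. The constant vector $\E F$ lies in $\LL$, and $\Pi^\perp r^t/\kappa_n=-\Pi^\perp Y^{t+1}$. Therefore $\E\norm{\Pi^\perp z}_2^2\le(b^2d_t+o(1))\abs\X$. As $t$ is arbitrary, the lemma follows.
\end{proof}

\subsection{Uniform approximation}

Lemma \ref{lem:mean} says nothing about vectors of $\LL^\perp$ that are concentrated on a small part of $\X$. To control them, we cover their level sets by sets that are not much larger and have short descriptions. The construction combines Maurey's empirical method \cite{pisier} with the idea of containers, which goes back to \cite{kw}.

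From now on $t$ ranges over the powers of two with $t\le n^{-12}$. For a vector $w$ put $N_t=\set{x\in\X:\abs{w_x}\ge t}$. If $M$ satisfies \eqref{eq:M}, $Mw=w$ and $\norm w_1\le1$, then $\norm w_\infty\le n^{-12}$, and so
\begin{equation}\label{eq:layers}
\abs{w_x}\le\sum_{t:\,x\in N_t}t\le2\abs{w_x},\qquad\sum_tt\abs{N_t}\le2.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $M$ satisfy \eqref{eq:M}. There is a constant $\Lambda_0$ such that, for each power of two $\Lambda\in[\Lambda_0,n^{12}]$, some probability distribution $\nu$ on the subsets of $\X$ has the following property. Whenever $Mw=w$ and $\norm w_1\le1$, there are sets $U_t\supseteq N_t$ with
\begin{equation}\label{eq:cover}
\sum_tt\abs{U_t}\le\Lambda^2,\qquad\sum_tt\log\frac1{\nu(U_t)}\le\Lambda^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
The constants in this proof do not depend on $\Lambda$. Suppose a distribution $\tilde\nu$ has the stated property, with sets $\tilde U_t$ and with bounds $a\ge1$ and $h$ on the right hand sides of \eqref{eq:cover}. We construct a distribution $\nu$ with the bounds
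\begin{equation}\label{eq:step}
\Lambda^2\qquad\text{and}\qquad\Lambda h+C\Lambda^{-1}\log^2\Lambda\,\log(\Lambda a).
\end{equation}
This suffices. For $\Lambda\ge n^3$ start from the point mass at $\X$, with $a=\abs\X\le q^n$ and $h=0$. For $\Lambda<n^3$ use downward induction and start from the distribution for $\Lambda^4$, with $a=\Lambda^8$ and $h=\Lambda^{-2}$. In both cases the second bound in \eqref{eq:step} is at most $\Lambda^{-1/2}$ if $\Lambda_0$ is large.

Put $\eta=1/(\Lambda^2a)$ and $\ell=\lceil C_1\log\Lambda\rceil$, with a large constant $C_1$. Draw $\tilde U$ from $\tilde\nu$. Then draw integer vectors $\xi^0,\dots,\xi^\ell$ supported in $\tilde U$, whose coordinates there are independent and take each value $j\ne0$ with probability $\eta/(4j^2)$. Let $\nu$ be the law of
\begin{equation}\label{eq:U}
U=\supp\xi^0\cup\bigcup_{i=1}^\ell\set{x:\abs{(M\xi^i)_x}\ge1/(4\Lambda)}.
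\end{equation}
For any given $\tilde U,\xi^0,\dots,\xi^\ell$, the resulting set satisfies
\begin{equation}\label{eq:cost}
\log\frac1{\nu(U)}\le\log\frac1{\tilde\nu(\tilde U)}+2(\ell+1)\eta\abs{\tilde U}
+C\log\frac1\eta\,\sum_{i,y}\log(1+\abs{\xi^i_y}).
\end{equation}

Now fix $w$. For each $t$ we take $\tilde U=\tilde U_{t/\Lambda}$ and find suitable vectors $\xi^i$ by a second random experiment. Let $w^{\mathrm{big}}$ be the restriction of $w$ to $N_{t/\Lambda}$, and $w^{\mathrm{small}}=w-w^{\mathrm{big}}$. Put
\[
s_t=\sum_y\log\Bigl(1+\frac{\abs{w^{\mathrm{big}}_y}}{t\Lambda}\Bigr),\qquad f_t=\frac{\norm{w^{\mathrm{small}}}_2^2}{t^2}.
\]
Summing over $t$ for each coordinate separately gives
\begin{equation}\label{eq:sums}
\sum_tts_t\le C\Lambda^{-1}\log\Lambda,\qquad\sum_ttf_t\le2/\Lambda.
\end{equation}
In the first sum, each of the $O(\log\Lambda)$ values of $t$ between $\abs{w_y}/\Lambda$ and $\Lambda\abs{w_y}$ contributes at most $\abs{w_y}/\Lambda$. All smaller values together contribute $O(\abs{w_y}/\Lambda)$.

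Obtain $\xi^1,\dots,\xi^\ell$ by rounding the coordinates of $w^{\mathrm{big}}/(t\Lambda)$ to adjacent integers, independently and without bias. Each such vector $\xi$ satisfies $\E\sum_y\log(1+\abs{\xi_y})\le s_t$ and $\E\norm{\xi-\E\xi}_2^2\le2s_t$, and
\[
t\Lambda M\xi=w-Mw^{\mathrm{small}}+t\Lambda M(\xi-\E\xi).
\]
Say that $\xi$ \emph{covers} $x$ if this vector has absolute value at least $t/4$ at $x$. This is the condition in \eqref{eq:U}. Since $\norm M\le C$, the expected number of points covered by $\xi$ is at most $\abs{N_{t/16}}+Cf_t+C\Lambda^2s_t$.

All but $Cf_t$ of the points $x\in N_t$ have $\abs{(Mw^{\mathrm{small}})_x}\le t/2$. For these, $Y=t\Lambda(M\xi)_x$ has $\abs{\E Y}\ge t/2$. It is a sum of independent terms, each within $t\Lambda n^{-12}\le t$ of its mean. Hence $\E Y^4\le C(\E Y^2)^2$, and the Paley--Zygmund inequality shows that $\xi$ covers $x$ with probability at least $c$. Let $\xi^0$ be the indicator of the points of $N_t$ covered by none of $\xi^1,\dots,\xi^\ell$. For large $C_1$ we get $\E\abs{\supp\xi^0}\le Cf_t+\abs{N_t}/\Lambda$.

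The set $U_t$ given by \eqref{eq:U} contains $N_t$. By \eqref{eq:layers} and \eqref{eq:sums},
\[
\E\sum_tt\abs{U_t}\le C\Lambda\log^2\Lambda,\qquad
\E\sum_tt\sum_{i,y}\log(1+\abs{\xi^i_y})\le C\Lambda^{-1}\log^2\Lambda.
\]
By Markov's inequality, some outcome satisfies both bounds up to a factor of three. Finally, \eqref{eq:cost} and $\sum_tt\abs{\tilde U_{t/\Lambda}}\le\Lambda a$ give \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:uniform}
Let $F$ be admissible for $\LL$, and suppose that a matrix satisfying \eqref{eq:M} fixes every vector of $\LL^\perp$. Then the distance between $K_F$ and $\LL$ in the maximum norm tends to zero in probability.
\end{lemma}

\begin{proof}
For a box $K=\prod_x[a_x,b_x]$, let $e$ be the unique shortest vector in $\Pi^\perp K$, and write $e=\Pi^\perp z$ with $z\in K$. We first show that $e$ is a Lipschitz function of the endpoints. The point $z$ minimizes $\langle e,\cdot\rangle$ on $K$. So $z_x=a_x$ where $e_x>0$, and $z_x=b_x$ where $e_x<0$. Mark the data of a second box by tildes. If $e_x>\tilde e_x$, then $e_x>0$ or $\tilde e_x<0$. Accordingly, $z_x-\tilde z_x$ is at most $a_x-\tilde a_x$ or at most $b_x-\tilde b_x$. By symmetry,
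\[
\norm{e-\tilde e}_2^2=\langle e-\tilde e,z-\tilde z\rangle
\le\sum_x\abs{e_x-\tilde e_x}\max\set{\abs{a_x-\tilde a_x},\abs{b_x-\tilde b_x}}.
\]
Thus $\norm{e-\tilde e}_2^2\le\norm{a-\tilde a}_2^2+\norm{b-\tilde b}_2^2$.

Take $K=K_F$. Then $e$ is a $C$-Lipschitz function of $(\gamma_x)$. By translation invariance and Lemma \ref{lem:mean}, $\E e_x^2=\epsilon_n^2$ for all $x$, with $\epsilon_n\to0$. Fix $\Lambda$ and take $\nu$ from Lemma \ref{lem:cover}. By Gaussian concentration, the restriction of $e$ to a set $U$ satisfies
\[
\norm{e_U}_2\le\epsilon_n\sqrt{\abs U}+C\sqrt{\log(1/\nu(U))+n}
\]
except with probability $\nu(U)e^{-n}$. So with high probability this holds for all $U$. For every $w\in\LL^\perp$ with $\norm w_1\le1$, it then follows from \eqref{eq:layers} and \eqref{eq:cover} that
\begin{align*}
\langle z,w\rangle=\langle e,w\rangle
&\le\sum_tt\sqrt{\abs{N_t}}\,\norm{e_{U_t}}_2
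\le\Bigl(2\sum_tt\norm{e_{U_t}}_2^2\Bigr)^{1/2}\\
&\le C\bigl(\epsilon_n\Lambda+\Lambda^{-1/4}+n^{-11/2}\bigr).
\end{align*}
By duality, the supremum of the left hand side over $w$ is the distance from $z$ to $\LL$ in the maximum norm. Let first $n$ and then $\Lambda$ tend to infinity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:support}]
Take scalar $\gamma_x$ and realize $S$ as $\set{x:\Phi(\gamma_x)\le p}$. With $v$ and $\delta_*=\delta_*(p)$ from Definition \ref{def:threshold}, put
\[
F_1(u,\gamma)=1[\Phi(\gamma)>p]\,(v-u)_+,\qquad
F_2(u,\gamma)=(u-v)_+-1[\Phi(\gamma)\le p]\,(v-u)_+.
\]
The definition of $v$ says that $\E F_2=0$. Further, $F_2'\in\set{0,1}$ has mean $\delta_*$, and $\E F_2^2=\E[(G-v)F_2]=\delta_*$. Since $F_1=F_2-u+v$, we obtain
\[
\E F_2'=\E(F_2')^2=\Var F_2=\delta_*,\qquad
-\E F_1'=\E(F_1')^2=\Var F_1=1-\delta_*.
\]
So $F_1$ satisfies \eqref{eq:admissible} for $V$ when $\delta_*<\delta$, and $F_2$ satisfies it for $V^\perp$ when $\delta_*>\delta$. The inequality is strict, and it survives small changes of $F$ and $F'$ in $L^2$. We use this to replace the factors of $F_1,F_2$ by smooth functions with compactly supported derivatives.

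(2) Approximate $F_2$ by $F=h_1(u)-s\rho(\gamma)h_2(u)$. Here $h_1\ge a>0$, the cutoff $\rho$ vanishes where $\Phi(\gamma)>p$, and $s$ is chosen near $1$ so that $\E F=0$. Then $F$ is admissible for $V^\perp$, and every point of $K_F$ is at least $a$ outside $S$. By Lemmas \ref{lem:M} and \ref{lem:uniform}, with high probability some vector of $V^\perp$ is at least $a/2$ outside $S$.

(1) Call $w\in V^\perp$ \emph{bad} if $\norm w_1=1$ and $w\ge0$ outside $S$. Choose $p^+\in(p,\delta)$ close to $p$, and put $S^+=\set{x:\Phi(\gamma_x)\le p^+}$. Approximate $F_1$ by an admissible function $\rho(\gamma)h(u)$ with $h\ge a>0$ and $0\le\rho\le1$, where $\rho=0$ for $\Phi(\gamma)\le p$ and $\rho=1$ for $\Phi(\gamma)\ge p^+$. By Lemmas \ref{lem:M} and \ref{lem:uniform}, with high probability there is a vector of $V$ which, up to a uniform error $o(1)$, is non-negative, zero on $S$, and at least $a$ outside $S^+$. Bad vectors are orthogonal to it. Hence, for some deterministic $\eta_n\to0$, with high probability they all belong to
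\[
\mathcal W=\Bigl\{w\in V^\perp:\norm w_1\le1,\ \sum_{x\notin S^+}\abs{w_x}\le\eta_n\Bigr\}.
\]
This set depends only on $S^+$. We show that it is too small to contain a bad vector.

The function $1[\Phi(\gamma)>p^+]\,u$ satisfies \eqref{eq:admissible} for $V$, because $p^+<\delta$. Adjoin a second Gaussian coordinate $\tilde\gamma$. For small fixed $\epsilon>0$ we get an admissible function $\epsilon\sin\tilde\gamma+\tilde\rho(\gamma)\tilde h(u)$, where $\tilde\rho=0$ for $\Phi(\gamma)\le p^+$. Lemma \ref{lem:uniform} yields, with high probability, a vector of $V$ with bounded entries that equals $\epsilon\sin\tilde\gamma_x+o(1)$ uniformly on $S^+$. It is orthogonal to $\mathcal W$. Therefore
\[
\E\sup_{w\in\mathcal W}\sum_{x\in S^+}w_x\sin\tilde\gamma_x\to0,
\]
where we used that the supremum lies in $[0,1]$.

Given $S^+$, its points belong to $S$ independently with probability $p/p^+$. Let $\sigma_x$ be independent random signs and $w^-=\max\set{-w,0}$. Conditionally on $S^+$, apply in turn symmetrization, the contraction principle \cite[Theorem 4.12]{lt} for the $1$-Lipschitz map $w_x\mapsto w_x^-$, and Jensen's inequality:
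\begin{align*}
\E\sup_{w\in\mathcal W}\sum_{x\in S^+}\Bigl(1_S(x)-\frac p{p^+}\Bigr)w_x^-
&\le2\,\E\sup_{w\in\mathcal W}\sum_{x\in S^+}\sigma_xw^-_x
\le C\,\E\sup_{w\in\mathcal W}\sum_{x\in S^+}\sigma_xw_x\\
&\le C\,\E\sup_{w\in\mathcal W}\sum_{x\in S^+}w_x\sin\tilde\gamma_x\to0.
\end{align*}
A bad vector has coordinate sum zero, so its negative part has mass $1/2$, all of it on $S$. For such a vector the first sum equals $(1-p/p^+)/2$. As $0\in\mathcal W$, the supremum is non-negative. Markov's inequality now shows that with high probability $\mathcal W$ contains no bad vector.
\end{proof}

\section{Neighborliness}

To state the main result we recall its statistical setting. The exponential family $\mathcal E_\Delta$ consists of the probability measures proportional to $e^f$ with $f\in V$. The matrix $A_\Delta$ maps its closure $\overline{\mathcal E_\Delta}$ bijectively onto $Q_\Delta$, and $\mathcal E_\Delta$ onto the relative interior \cite{bn}. An empirical distribution has a maximum likelihood estimate in $\mathcal E_\Delta$ exactly when its marginals lie in this relative interior.

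\begin{theorem}\label{thm:main}
Suppose $\delta(\Delta)\to\delta\in(0,1)$, $\iota(\Delta)\to0$ and $m/\abs\X\to p\in(0,1)$.

If $g\ge\bar k-O(\sqrt n)$ and $p<p_*(\delta)$, then almost all $m$-element sets $S\subseteq\X$ have the following properties.
\begin{description}
\item[Geometric Formulation] $S$ spans a simplex face of $Q_\Delta$.
\item[Probabilistic Formulation] Each probability measure supported in $S$ is determined by its marginals and belongs to $\overline{\mathcal E_\Delta}$.
\end{description}

If all faces of $\Delta$ have at most $\bar k+O(\sqrt n)$ elements and $p>p_*(\delta)$, then almost all $m$-element sets $S$ have the following properties.
\begin{description}
\item[Geometric Formulation] No proper face of $Q_\Delta$ contains all $A_x$, $x\in S$.
\item[Probabilistic Formulation] Each probability measure with support $S$ has a maximum likelihood estimate in $\mathcal E_\Delta$ and lies outside $\overline{\mathcal E_\Delta}$.
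\end{description}
\end{theorem}

\begin{proof}
The first conclusion of Theorem \ref{thm:support} passes to subsets of $S$, and the second to supersets. Applying that theorem with a probability strictly between $p$ and $p_*(\delta)$ therefore gives the respective conclusion for almost all $m$-element sets.

In the first case, let $\mu$ be supported in $S$ and let $\tilde\mu$ be a probability measure with the same marginals. Then $\tilde\mu-\mu$ is a kernel vector that is non-negative outside $S$, so $\tilde\mu=\mu$. Since $\tilde\mu$ can be chosen in $\overline{\mathcal E_\Delta}$, the probabilistic formulation follows. Now let $\mu$ be uniform on $S$, and consider the face containing $A_\Delta\mu$ in its relative interior. We can choose $\tilde\mu$ to be supported on exactly the columns of this face. So these are the columns indexed by $S$. They are independent, because no non-zero kernel vector is supported in $S$.

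In the second case, let $w$ be a kernel vector that is positive outside $S$, and let $\mu$ have support $S$. For small $\epsilon>0$, the measure $\mu+\epsilon w$ is strictly positive and has the same marginals. So $A_\Delta\mu$ lies in the relative interior of $Q_\Delta$. As $S\ne\X$, both formulations follow.
\end{proof}

Every complex contains $\Delta_{g-1}$. This gives a bound that requires no assumption on the influences.

\begin{corollary}\label{cor:g}
Let $\Delta\ne2^N$ be arbitrary, put $\delta_g=\PP(\abs{\mathbf B}<g)$, and fix $\epsilon>0$. If $m\le(p_*(\delta_g)-\epsilon)\abs\X$, then almost all $m$-element sets span a simplex face of $Q_\Delta$. If $\Delta=\Delta_{g-1}$ and $(p_*(\delta_g)+\epsilon)\abs\X\le m\le\abs\X$, then almost all $m$-element sets lie in no proper face.
\end{corollary}

\begin{proof}
Pass to a subsequence on which $\delta_g\to\delta\in[0,1]$. Enlarging a complex shrinks its kernel, so it suffices to treat $\Delta_{g-1}$. If $0<\delta<1$, both parts of Theorem \ref{thm:support} apply by Example \ref{ex:uniform}, and we conclude as above. If $\delta=1$, the second assertion is empty, and the first follows by comparison with a smaller uniform complex of limiting density close to $1$. If $\delta=0$, the first is empty, and the second follows by comparison with a larger one of limiting density close to $0$.
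\end{proof}

\begin{remark}[Size of the improvement]
For binary variables and $g=n/2+o(\sqrt n)$, Theorem \ref{thm:kahle} covers all sets of up to $2^{n/2+o(n)}$ vertices. Corollary \ref{cor:g} covers almost all sets of $\lfloor0.279\cdot2^n\rfloor$ vertices, and for the uniform complex this is false with $0.280$. If $(g-\bar k)/\sqrt n\to\infty$, it covers every fixed proportion of the vertices below one.
\end{remark}

\begin{remark}[Earlier results on these polytopes]
Sets spanning simplex faces are the S-sets of Mont\'ufar \cite{montufar}. For pair interactions, simplex faces spanned by random vertices were obtained through the elliptope by Tropp \cite{tropp} and Luh \cite{luh}. These faces have $O(\sqrt n)$ vertices. Bogdan, Bosy and Skalski \cite{bbs} study the sample size needed for a maximum likelihood estimate in the binary models $\Delta_k$, with sharp thresholds for extreme orders such as $k=1$ and $k=n$. A theorem of Vershynin \cite{vershynin} implies that for $k\le0.49n$ most subsets of $\set{0,1}^n$ lie in no proper face. By Corollary \ref{cor:g}, the transition for this last property occurs at $k=(n+s\sqrt n)/2$ with $\Phi(s)=\delta_*(1/2)$.
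\end{remark}

\section{Models of lower order}

Corollary \ref{cor:g} gives no lower bound when $\delta_g\to0$. In this last section we show that a single rounding step still gives the correct exponential rate when $g$ is proportional to $n$. We do not determine the subexponential factor.

\begin{theorem}\label{thm:low}
There is a constant $C$, depending only on $q$, with the following property. Let $\Delta\ne2^N$ be arbitrary and
\[
1\le m\le\rank A_{\Delta_{g-1}}\cdot\exp\bigl(-C\sqrt n\log^{3/2}n\bigr).
\]
Then almost all $m$-element sets span a simplex face of $Q_\Delta$.
\end{theorem}

\begin{proof}
The OR function on $n$ bits can be approximated within $\epsilon$ by a polynomial of degree $O(\sqrt{n\log(1/\epsilon)})$ \cite{bcwz}. Symmetrizing gives a univariate polynomial $a$ of degree $r=O(\sqrt{n\log n})$ with $a(0)=1$ and $\abs{a(j)}\le n^{-12}$ for $j=1,\dots,n$. Note that $\rank A_{\Delta_{j+1}}\le qn\rank A_{\Delta_j}$. For large $C$, the hypothesis therefore implies that $k=g-1-r$ is non-negative and that $m\le n^{-6}\rank A_{\Delta_k}$.

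Let $P_k$ be the projection onto the row space for $\Delta_k$, with diagonal entry $\beta=\delta(\Delta_k)$. Write $d$ for the Hamming distance. The matrix with entries $a(d(x,y))P_k(x,y)/\beta$ has unit diagonal. Its rows are sums of functions of at most $g-1$ variables, so they lie in $V$. Subtracting it from the identity gives a matrix $M$ that fixes every vector of $V^\perp$. The entries of $M$ are at most $n^{-12}$ in absolute value, and its columns have squared length at most $1/\beta$.

Let $S$ contain each point independently with probability $p=\beta/n^5$. Then $\abs S\ge m$ with high probability. As before, it suffices to exclude vectors $w\in V^\perp$ with $\norm w_1=1$ and $w\ge0$ outside $S$. Such a vector has mass at least $1/2$ on $S$. In \eqref{eq:layers}, the values $t<\abs\X^{-2}$ contribute $o(1)$ in total, and there are $O(n)$ other values. So some $t$ has $\abs{N_t\cap S}\ge c/(nt)$.

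Round $w/(n^3t)$ to a random integer vector $\xi$ as in Lemma \ref{lem:cover}, and put $U=\set{x:\abs{(M\xi)_x}\ge1/(4n^3)}$. As there, each point of $N_t$ lies in $U$ with probability at least $c$. Moreover,
\[
\E\norm\xi_1=\frac1{n^3t},\qquad\E\norm{M(\xi-\E\xi)}_2^2\le\frac1{\beta n^3t},\qquad\E\abs U\le\frac{Cn^3}{\beta t}.
\]
With probability bounded below, $U$ contains a fixed proportion of $N_t\cap S$. By Markov's inequality, some $\xi$ therefore satisfies
\[
\norm\xi_1\le\frac C{n^3t},\qquad p\abs U\le\frac C{n^2t},\qquad\abs{U\cap S}\ge\frac c{nt}.
\]
For given $t$, at most $\exp(C/(n^2t))$ integer vectors satisfy the first inequality. Each of them determines $U$. If the second inequality holds, then the third has probability at most $\exp(-c/(nt))$ over the choice of $S$, by Chernoff's bound. The sum over all these vectors and all $t\le n^{-12}$ tends to zero.
\end{proof}

For binary variables and $g/n\to\alpha\in(0,1/2]$, Theorem \ref{thm:low} covers sets of size $2^{(H(\alpha)-o(1))n}$, where $H$ is the binary entropy function. Theorem \ref{thm:kahle} gives $2^{(\alpha+o(1))n}$. The exponent $H(\alpha)$ is best possible for $\Delta_{g-1}$, since a simplex face has at most $\rank A_{\Delta_{g-1}}$ vertices.

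\end{document}
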